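\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}

\title{Fast Rates and Shift Tolerance in Unsupervised Domain Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In unsupervised domain transfer, a mapping is learned from the inputs of one population and the unpaired outputs of another. We ask how different the two populations may be. For every hypothesis class and every bounded symmetric loss with a factor triangle inequality, the answer is all or nothing: a class that is learnable under one density ratio bound $B>1$ is learnable under all of them. The same conclusion holds whenever the class can be learned faster than $n^{-1/2}$ with no shift. For the 0-1 loss we prove the converse and classify the minimax rates. Up to logarithmic factors, a class has risk $O(1/n)$ under every bounded shift, or has risk of order $n^{-1/2}+1-1/B$, or cannot be learned to error below $1/2$. For finite output spaces, a graph criterion decides among the three cases.
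\end{abstract}

\section{Introduction}

In the Domain Transfer problem~\cite{TPW,GW}, the learner sees inputs drawn from a distribution $D_1$ and outputs $y(x)$ of unseen inputs drawn from a distribution $D_2$. It must approximate $y$ on $D_1$ without a single labeled pair. The usual approach trains a generator whose outputs cannot be told from the observed ones.

The formulation of Galanti and Wolf~\cite{GW} allows $D_1\neq D_2$, as one would expect of two datasets that were collected separately. For example, the people who appear in a collection of photographs are not distributed like the people who commission caricatures. Even the correct mapping then fails to match the two distributions. This raises a question that, as far as we know, has not been asked: how much of this shift can a given hypothesis class tolerate?

One might expect each class to have its own critical density ratio. We show that the critical ratio is always $1$ or $\infty$. Moreover, it can be detected without any shift. If some learner converges faster than $n^{-1/2}$ when $D_1=D_2$, then every bounded shift can be tolerated, possibly by another learner. The main tool is a reweighting that brings the outputs of two competing explanations of the data close together, while keeping a fixed share of their disagreement.

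For the 0-1 loss we obtain the classification in Fig.~\ref{fig:types}. Its proof extracts generators and discriminators from an arbitrary weak learner. The classes that tolerate shift turn out to be those whose discriminators can be made to vanish wherever two hypotheses agree. Finally, we apply the classification to the idempotent mappings studied in~\cite{GW}.

\begin{figure}[t]
\centering
\begin{tabular}{|l|c|c|l|}
\hline
Type & $D_1=D_2$ & Density ratio $B>1$ & Example\\
\hline
Fast & $\tilde O(1/n)$ & $\tilde O(1/n)$ & $x\mapsto x\cdot 1[x\ge\theta]$\\
Slow & $\tilde\Theta(n^{-1/2})$ & $\tilde\Theta(n^{-1/2})+\Theta(1-1/B)$ & $x\mapsto 1[x\ge\theta]$\\
Unlearnable & $\ge 1/2$ & $\ge 1/2$ & $x\mapsto\pm x$\\
\hline
\end{tabular}
\caption{\label{fig:types} The possible minimax risks under the 0-1 loss. Every hypothesis class belongs to exactly one row.}
\end{figure}

\section{Preliminaries}

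\subsection{Domain transfer under bounded shift}

Let $\cH$ be a nonempty class of functions $\X\to\Y$ and let $\ell:\Y\times\Y\to[0,1]$ be a loss. We write $R_D[g,h]=\E_{x\sim D}\,\ell(g(x),h(x))$, and $h\circ D$ for the law of $h(x)$. The sets $\X$ and $\Y$ are arbitrary. To avoid measurability questions, all distributions have countable support. We write $P\approx_B Q$ if $Q/B\le P\le BQ$.

A \emph{learner} is a map $A:\X^n\times\Y^n\to\Y^\X$. It receives independent samples $U\sim D_1^n$ and $T\sim(y\circ D_2)^n$.

\begin{definition}[Shift tolerance]
For $B\ge1$, the minimax risk and the irreducible risk of $\cH$ are
\[
\eps_n(B)=\inf_A\ \sup_{y\in\cH,\ D_1\approx_B D_2}\E\,R_{D_1}[A(U,T),y],
\qquad
\eps_*=\sup_{B\ge 1}\lim_{n\to\infty}\eps_n(B).
\]
The class is \emph{shift tolerant} if $\eps_*=0$.
\end{definition}

Note that $\eps_n(B)$ is nonincreasing in $n$ and nondecreasing in $B$. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$,
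\begin{equation}\label{eq:tv}
|dP/dQ-1|\le s\quad\Longrightarrow\quad \TV(P^n,Q^n)\le s\sqrt{n/2}.
\end{equation}
A small shift of order $n^{-1/2}$ is therefore hard for any learner to notice, which suggests the \emph{effective shift}
\[
\beta_n(B)=\max\Big\{1-\frac1B,\ \frac1{3\sqrt n}\Big\}.
\]

\subsection{Earlier bounds}

Let $\mathrm{disc}_\cH(P,Q)=\sup_{h,h'\in\cH}|R_P[h,h']-R_Q[h,h']|$. We recall the following bound for comparison.

\begin{theorem}[\cite{GW}, Cor.~2]\label{thm:GW}
Suppose that $\ell$ obeys a factor triangle inequality, $y\circ y=y$, and $\cH=\cH_2\circ f$ for a fixed feature map $f$ and a uniformly Lipschitz class $\cH_2$. Then every $h\in\cH$ satisfies
\[
R_{D_1}[h,y]\lesssim R_{y\circ D_2}[h,\mathrm{Id}]+R_{D_1}[f\circ h,f]+\mathrm{disc}_\cH(y\circ D_2,h\circ D_1)+\lambda_\cH,
\]
where $\lambda_\cH=\min_{h'\in\cH}\{R_{y\circ D_2}[h',\mathrm{Id}]+R_{D_1}[h',y]\}$.
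\end{theorem}

Under shift, the discrepancy term need not vanish even at $h=y$. The bound does not say whether this error can be avoided.

Later work gives risk bounds through integral probability metrics when $D_1=D_2$~\cite{GBW}, identifiability under structural assumptions and a paired anchor~\cite{STNF}, and minimax rates for noisy monotone regression~\cite{RW}. A reweighting method for mismatched populations is proposed in~\cite{BHC}. General classes are treated in~\cite{CGKK}, where the guarantees rely on side information about the pairing.

The closest results we know concern learning from positive and unlabeled examples. In our notation these are the maps that fix the points of a set and send all other points to a null symbol. For sets from a VC class, the rate is $\tilde O(1/n)$~\cite{Liu}, and Mansouri and Ben-David~\cite{MB} show that it persists under a bounded reweighting of the positive examples. We prove that, under the 0-1 loss, these two properties are equivalent for every class of mappings.

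\paragraph{Borrowed tools} Lem.~\ref{lem:balance} is a variant of the classical orbit averaging construction of almost invariant measures. Lem.~\ref{lem:reg} is a form of weak regularity~\cite{FK} and cut norm sampling~\cite{AFKK}, and is proved for completeness. Sec.~\ref{sec:rates} uses the hybrid argument~\cite{GM}, boosting with smooth distributions~\cite{Imp}, compression by minimax and sparsification~\cite{MY}, enumeration of subsamples~\cite{Ash}, and minimum distance selection~\cite{Yat}. The general idea of relating rates to sensitivity under perturbation appears in~\cite{DL}.

\section{Shift tolerance}

\paragraph{Assumptions} Nothing is assumed about $\cH$. Besides boundedness, we require of the loss only symmetry and the inequality used in~\cite{GW}.

\begin{assumption}[Factor triangle inequality]\label{as:tri}
The loss is symmetric, and for some $K\ge1$ we have $\ell(a,c)\le K[\ell(a,b)+\ell(b,c)]$ for all $a,b,c\in\Y$.
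\end{assumption}

This covers the 0-1 loss and, after scaling, the absolute and squared losses on bounded sets.

\subsection{Reweighting and sampling}

Superscripts denote marginals.

\begin{lemma}[Balancing]\label{lem:balance}
Let $\tau$ be a distribution of triples $(x,z,z')\in\X\times\Y\times\Y$ with $\tau^z\approx_b\tau^{z'}$. For every $\lambda\in(0,1)$ and integer $k\ge1$ there are distributions $\sigma$ and $\mu^\circ$ such that
\[
\tfrac{1-\lambda}2\,\tau\le\sigma\le b^k\tau,\qquad
\TV(\mu^\circ,\sigma^z)\le\lambda^k,\qquad
\mu^\circ\approx_{1/\lambda}\sigma^{z'}.
\]
\end{lemma}

\begin{proof}
Put $\tau_0=\tau$. For $t\ge0$, obtain $\tau_{t+1}$ by reweighting $\tau$ by a function of $z$ so that $\tau_{t+1}^z=\tau_t^{z'}$. For $t\le0$, obtain $\tau_{t-1}$ by reweighting $\tau$ by a function of $z'$ so that $\tau_{t-1}^{z'}=\tau_t^z$. By induction these distributions are well defined and $\tau_t\approx_{b^{|t|}}\tau$.

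Let $Z=\sum_{|t|\le k}\lambda^{|t|}$ and $\sigma=Z^{-1}\sum_{|t|\le k}\lambda^{|t|}\tau_t$. The first claim follows from $1\le Z\le2/(1-\lambda)$. With $m_t=\tau_t^z$,
\[
Z\sigma^z=\sum_{t=-k}^k\lambda^{|t|}m_t,\qquad
Z\sigma^{z'}=\sum_{t=-k+1}^{k+1}\lambda^{|t-1|}m_t.
\]
Define $Z\mu^\circ$ by replacing $\lambda^km_{-k}$ with $\lambda^km_{k+1}$ in the first sum. This changes $\sigma^z$ by at most $\lambda^k$ in total variation. Corresponding coefficients of the two sums then differ by a factor of at most $1/\lambda$.
\end{proof}

The \emph{cut norm} of a function $W$ on a product of $r$ probability spaces is
\[
\sup\big|\E\big[W(\omega_1,\dots,\omega_r)f_1(\omega_1)\cdots f_r(\omega_r)\big]\big|,
\]
over functions $f_a$ with values in $[0,1]$, or equivalently in $\{0,1\}$.

\begin{lemma}\label{lem:reg}
For all $n$ and $\xi\in(0,1)$ there are $p>0$ and a sequence $\eta_N\to0$ with the following property. Let $\Phi:\X^{n+1}\times\Y^n\to[0,1]$, and let $\nu,\mu$ be distributions on $\X,\Y$. There are partitions of $\X$ and $\Y$ into cells of mass at least $p$, and a function $\bar\Phi$ that is constant on products of cells, such that:
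\begin{itemize}
\item $\Phi-\bar\Phi$ has cut norm at most $\xi$ under $\nu^{n+1}\times\mu^n$;
\item with probability at least $1-\eta_N$, it has cut norm at most $2\xi$ under $\hat\nu^{n+1}\times\hat\mu^n$, where $\hat\nu,\hat\mu$ are the empirical distributions of independent samples of size $N$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r=2n+1$. Start with the trivial partitions, and let $\bar\Phi$ be the conditional expectation of $\Phi$ given the cells. If $\Phi-\bar\Phi$ has integral larger than $\xi/2$ in absolute value over a product set, refine the partitions by its $r$ sides. This increases $\E\bar\Phi^2$ by at least $\xi^2/4$, so the process stops with at most $J_0=2^{4r/\xi^2}$ cells in each partition. Merge all cells of mass below $p=\xi/(2rJ_0)$ into a heaviest cell, keeping the values of $\bar\Phi$ of that cell. This changes $\bar\Phi$ on a set of mass at most $\xi/2$ and gives the first claim.

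For the second, pair the samples as $\omega_i=(x_i,z_i)$ and regard $W=\pm(\Phi-\bar\Phi)$ as a function of $r$ such pairs. Averaging over unused coordinates shows that the cut norms are unchanged. Take $\{0,1\}$-valued $f_1,\dots,f_r$ that maximize the empirical mean of $W\prod_a f_a$. Let $F(\omega)$ be the empirical mean of $W(\omega,\cdot)\prod_{a\ge2}f_a$, and let $\tilde F(\omega)$ be the same mean over $q$ random $(r-1)$-tuples of sample points. Since $\E|F-\tilde F|\le q^{-1/2}$, for some choice of tuples the replacement of $f_1$ by $1[\tilde F>0]$ lowers the objective by at most $q^{-1/2}$. The new function is described by $q(r-1)$ indices and $q$ bits. Replace $f_2,\dots,f_r$ in turn in the same way. For $q=\lceil(2r/\xi)^2\rceil$ the total decrease is at most $\xi/2$.

There are at most $(2N)^{qr^2}$ descriptions. Fix one and condition on the points it names. The objective then has expectation at most $\xi+O(qr^3/N)$, and each other point affects it by at most $2r/N$. By McDiarmid's inequality it exceeds its expectation by $\xi/4$ with probability at most $\exp(-N\xi^2/(32r^2))$. A union bound completes the proof.
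\end{proof}

\subsection{The tolerance bound}

\begin{theorem}[Tolerance bound]\label{thm:tol}
If Assumption~\ref{as:tri} holds, then for every class $\cH$, every $n\ge1$ and every $B_0\ge1$,
\[
\eps_*\le\frac{8K}{\beta_n(B_0)}\,\eps_n(B_0).
\]
\end{theorem}

\begin{proof}
Fix $B\ge1$ and $\alpha>\eps_n(B_0)$. Let $A$ be a learner with sample size $n$ and worst-case risk $\alpha'<\alpha$ under shift $B_0$. Put $\beta=\beta_n(B_0)$ and $\lambda=1-\beta$. Choose $k$ with $n\lambda^k\le1/8$, and put $M=(4B)^{2k}$. For any $g:\X\to\Y$ define
\[
\Phi_g(x,U,T)=\ell\big(A(U,T)(x),g(x)\big),\qquad
\mathcal E_g(\nu,\mu)=\int\Phi_g\,d\nu^{n+1}d\mu^n.
\]

Let $y\in\cH$ and $D_1\approx_BD_2$, and let $\hat\nu,\hat\mu$ be the empirical distributions of $N$ inputs and $N$ outputs. Call $g$ \emph{certified} if there is a distribution $\pi$ of pairs $(x,z)$ with $\pi^x=\hat\nu$ and $\pi^z\approx_{4B}\hat\mu$ such that
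\begin{equation}\label{eq:cert}
\mathcal E_g(\rho^x,\mu')\le\alpha\quad\text{for all distributions }\rho\le M\pi\text{ and }\mu'\approx_{B_0}\rho^z.
\end{equation}
This property depends on the data only through $\hat\nu$ and $\hat\mu$.

\emph{Step 1: the target is certified.} Put $M_1=4MB_0B$ and choose $\xi\in(0,1)$ with $3M_1^{2n+1}\xi\le\alpha-\alpha'$. Apply Lem.~\ref{lem:reg} to $\Phi_y$, $D_1$ and $y\circ D_2$. With probability $1-o(1)$ as $N\to\infty$, uniformly in $y,D_1,D_2$, its second conclusion holds and the empirical mass of every cell is within a factor $2$ of its true mass. We work on this event.

For $x$ in an input cell $I$ and $z$ in an output cell $J$, set
\[
\pi(x,z)=\hat\nu(x)\,\frac{D_1(I\cap y^{-1}J)}{D_1(I)}\,\frac{\hat\mu(z)}{\hat\mu(J)}.
\]
Then $\pi^x=\hat\nu$. Also $\pi^z(J)$ is within a factor $2$ of $(y\circ D_1)(J)$, which is within a factor $2B$ of $\hat\mu(J)$. Hence $\pi^z\approx_{4B}\hat\mu$.

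Take $\rho,\mu'$ as in Eq.~\ref{eq:cert}, and let $D_{IJ}$ be $D_1$ conditioned on $I\cap y^{-1}J$. Summing over the pairs with $\rho(I\times J)>0$, define
\[
Q_1=\sum\rho(I\times J)\,D_{IJ},\qquad
Q_2=\sum\rho(I\times J)\,\frac{\mu'(J)}{\rho^z(J)}\,D_{IJ}.
\]
These are distributions with $Q_1\approx_{B_0}Q_2$, so $\mathcal E_y(Q_1,y\circ Q_2)\le\alpha'$. The pairs $(Q_1,y\circ Q_2)$ and $(\rho^x,\mu')$ give the same mass to each cell, and therefore the same integral to $\bar\Phi$. In addition,
\[
Q_1\le2MD_1,\qquad y\circ Q_2\le M_1\,(y\circ D_2),\qquad \rho^x\le M\hat\nu,\qquad\mu'\le M_1\hat\mu.
\]
By the two cut norm bounds, $\mathcal E_y(\rho^x,\mu')\le\alpha'+3M_1^{2n+1}\xi\le\alpha$.

\emph{Step 2: certified functions are close.} Let $g,g'$ be certified by $\pi,\pi'$. Apply Lem.~\ref{lem:balance} to $\tau(x,z,z')=\pi(x,z)\pi'(x,z')/\hat\nu(x)$ with $b=(4B)^2$, and put $\nu=\sigma^x$. Let $\mu'=\mu^\circ$ if $\beta=1-1/B_0$, and $\mu'=\sigma^{z'}$ otherwise. In both cases $\mu'\approx_{B_0}\sigma^{z'}$. Since $\sigma\le M\tau$, Eq.~\ref{eq:cert} gives
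\[
\mathcal E_g(\nu,\sigma^z)\le\alpha,\qquad\mathcal E_{g'}(\nu,\mu')\le\alpha.
\]
In the second case $|d\mu^\circ/d\mu'-1|\le\beta/(1-\beta)\le1/(2\sqrt n)$. Thus in both cases, by Eq.~\ref{eq:tv},
\[
\TV\big((\sigma^z)^n,(\mu')^n\big)\le n\lambda^k+3/8\le1/2.
\]
By the factor triangle inequality, for all $U,T$,
\[
R_\nu[g,g']\le K\big(R_\nu[A(U,T),g]+R_\nu[A(U,T),g']\big).
\]
Integrate this against the pointwise minimum of $\nu^n\times(\sigma^z)^n$ and $\nu^n\times(\mu')^n$, which has mass at least $1/2$. We obtain $R_\nu[g,g']\le4K\alpha$. Since $\nu\ge\beta\hat\nu/2$, it follows that $R_{\hat\nu}[g,g']\le8K\alpha/\beta$.

\emph{Step 3: the learner.} To predict at $x$, replace the last of the $N$ inputs by $x$. Choose a certified $g$, or a default function if there is none, by a rule that depends only on $(\hat\nu,\hat\mu)$. Return $g(x)$. By exchangeability of the inputs, the expected risk equals $\E R_{\hat\nu}[g,y]$. By Steps 1 and 2 this is at most $8K\alpha/\beta+o(1)$. Let $N\to\infty$ and $\alpha\downarrow\eps_n(B_0)$, and take the supremum over $B$.
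\end{proof}

\begin{corollary}\label{cor:tol}
Under Assumption~\ref{as:tri}, each of the following implies that $\cH$ is shift tolerant:
(i) $\eps_n(B_0)\to0$ for one $B_0>1$;
(ii) $\liminf_n\sqrt n\,\eps_n(1)=0$.
\end{corollary}

\begin{proof}
In each case the right side of the bound in Thm.~\ref{thm:tol} has infimum zero over $n$.
\end{proof}

For example, consider the translations $x\mapsto x+\theta$, with $x,\theta\in[0,1]$, under the squared loss. Without shift, the difference of the sample means has risk $O(1/n)$. This estimator is inconsistent under shift, but its existence proves that the class is shift tolerant.

No short list of rates is possible for general losses. Indeed, outputs of the form $(x,g(x))$, with the loss measured on the second coordinate, reproduce any supervised regression problem.

\section{Rates under the 0-1 loss}\label{sec:rates}

From here on $\ell$ is the 0-1 loss, and $\Y$ may still be infinite. Constants, including those in $O(\cdot)$, depend only on $\cH$.

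\subsection{Discriminators and generators}

We say that $\phi:\Y\to\mathbb R$ \emph{separates} $(h,h')$ at $x$ if either $h(x)=h'(x)$ or $\phi(h(x))\ge\phi(h'(x))+1$. It is \emph{anchored} at $x$ if, in addition, $h(x)=h'(x)$ implies $\phi(h(x))=0$. Separation on the support of $D$ gives
\begin{equation}\label{eq:ipm}
R_D[h,h']\le\E_{h\circ D}\,\phi-\E_{h'\circ D}\,\phi.
\end{equation}

\begin{definition}[Discriminator scheme]
A discriminator scheme consists of a constant $L\ge1$ and a decoder that maps messages to functions $\Y\to[-L,L]$. For all $h,h'\in\cH$ and finite $S\subset\X$, some message must decode to a function that separates $(h,h')$ on $S$. This message may contain at most $L\log(|S|+2)$ triples $(x,h(x),h'(x))$ with $x\in S$, and as many bits. The scheme is \emph{anchored} if the function can always be chosen to be anchored on $S$.
\end{definition}

\begin{lemma}[Discriminators]\label{lem:disc}
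(a) If $\eps_n(1)<1/2$ for some $n$, then $\cH$ has a discriminator scheme.
(b) If $\eps_n(B)<\beta_n(B)/12$ for some $n$ and $B$, then $\cH$ has an anchored scheme.
\end{lemma}

\begin{proof}
Fix a learner $A$ that witnesses the hypothesis. Given $h,h',S$, split $S$ into the set $S_=$ where $h=h'$ and its complement $S_{\neq}$. If $S_{\neq}$ is empty, take $\phi=0$. Write $\partial f=f\circ h-f\circ h'$ and $\Y_S=h(S)\cup h'(S)$. Let $\mathcal B$ be the finite set of functions
\[
z\mapsto1\big[A\big(U,(t_1,\dots,t_{i-1},z,t_{i+1},\dots,t_n)\big)(x)=h(x)\big],
\]
where $U\in S^n$, $x\in S$, $i\le n$ and $t_j\in\Y_S$. Each is described by $2n$ triples and $O(n)$ bits.

We use two facts. First, for distributions $D,Q$ on $S$ and $\mu$ on $\Y_S$, let $p(\mu)$ be the probability that $A(U,T)(x)=h(x)$ when $U\sim D^n$, $T\sim\mu^n$ and $x\sim Q$. Changing the law of $T$ one coordinate at a time shows that
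\begin{equation}\label{eq:hybrid}
\max_{f\in\mathcal B}\big(\E_\mu f-\E_{\mu'}f\big)\ge\big(p(\mu)-p(\mu')\big)/n.
\end{equation}
Second, by Hoeffding's inequality, a convex combination of $[-1,1]$-valued functions is within $s$ on $\Y_S$ of an average of $O(s^{-2}\log(|S|+2))$ of them. We call this \emph{sparsifying} to accuracy $s$.

(a) Let $A$ have risk at most $1/2-\gamma$, with $\gamma>0$. For any $Q$ on $S_{\neq}$, take $D=Q$. Then $p(h\circ Q)\ge1/2+\gamma$ and $p(h'\circ Q)\le1/2-\gamma$, so some $f\in\mathcal B$ has $\E_Q\partial f\ge2\gamma/n$. By the minimax theorem, some $f\in\operatorname{conv}\mathcal B$ has $\partial f\ge2\gamma/n$ on all of $S_{\neq}$. Sparsify it to accuracy $\gamma/(2n)$ and multiply by $n/\gamma$.

(b) If $S_=$ is empty, use (a). Otherwise put $\beta=\beta_n(B)$ and $\eta=\beta/3$, and fix distributions $Q$ on $S_{\neq}$ and $P$ on $S_=$. For $v:S_=\to[-1,1]$ with $\E_Pv=0$, define
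\[
D=\eta Q+(1-\eta)P,\qquad D_v=\eta Q+(1-\eta)(1+\beta v)P.
\]
Risk at most $\beta/12$ on $D$ implies risk at most $1/4$ on $Q$. Hence $p(h'\circ D)\le1/4$ and $p(h\circ D)\ge3/4$. If $\beta=1-1/B$, then $D_v\approx_BD$, so $p(h\circ D_v)\ge3/4$ as well. Otherwise $\beta=1/(3\sqrt n)$, and Eq.~\ref{eq:tv} gives $p(h\circ D_v)\ge1/2$. By Eq.~\ref{eq:hybrid}, for each $v$ some $f\in\mathcal B$ satisfies
\[
\eta\,\E_Q\partial f+(1-\eta)\beta\,\E_P[v\cdot(f\circ h)]\ge1/(4n).
\]
By the minimax theorem, one $f\in\operatorname{conv}\mathcal B$ satisfies this for all $v$.

Let $c\in[0,1]$ be a median of $f\circ h$ under $P$. Choose $v=-\sign(f\circ h-c)$, with its value at ties chosen so that $\E_Pv=0$. Divide by $\eta$ and use $(1-\eta)\beta/\eta\ge2$ to get
\[
\E_Q\partial f-2\,\E_P|f\circ h-c|\ge1/(2n).
\]
The function $f-c$ lies in $\mathcal F=\operatorname{conv}(\mathcal B\cup(\mathcal B-1))$. The expression $\E_Q\partial f-2\E_P|f\circ h|$ is concave in $f\in\mathcal F$ and affine in $(Q,P)$. A second application of the minimax theorem, followed by sparsifying to accuracy $1/(16n)$, gives a sparse $f\in\mathcal F$ with
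\[
\min_{S_{\neq}}\partial f-2\theta\ge1/(4n),\qquad\text{where }\theta=\max_{S_=}|f\circ h|.
\]
One more triple describes $\theta$. Set $\phi=4n\sign(f)(|f|-\theta)_+$. It vanishes on $h(S_=)$. Thresholding moves each value of $f$ by at most $\theta$, so $\partial\phi\ge1$ on $S_{\neq}$.
\end{proof}

Without pairs, a booster cannot tell which inputs it gets wrong. It can, however, list every possible outcome of boosting.

\begin{lemma}[Generators]\label{lem:gen}
Suppose that $\eps_n(1)<1/2$ for some $n$. From $N\ge3$ inputs and $N$ outputs one can construct a list $\mathcal G$ of functions with $\log|\mathcal G|=O(\log^2N)$ and the following property. For $y\in\cH$ and $D_1\approx_BD_2$, with probability $1-O(1/N)$ some $g^*\in\mathcal G$ has $R_{D_1}[g^*,y]=O(B\log N/N)$.
\end{lemma}

\begin{proof}
Let $A$ have worst-case risk below $1/2-\gamma$ without shift, with $\gamma>0$, and put $m=\lceil2\gamma^{-2}\log N\rceil$. List all plurality votes of $m$ functions $A(U_j,T_j)$ whose arguments are taken from the samples. There are at most $N^{2nm}$ of them.

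Let $\delta=CB\log N/N$ for a large $C$. We may assume $\delta\le1$. The set $\mathcal Q$ of distributions $Q\le D_1/\delta$ is convex and compact in $\ell_1$. For $Q\in\mathcal Q$, let $e_Q(x)$ be the probability that $A$ errs at $x$ when $U\sim Q^n$ and $T\sim(y\circ Q)^n$. Then $\sup_Q\E_Qe_Q<1/2-\gamma$. By the minimax theorem, some finite mixture $e$ of the functions $e_Q$ has $\E_Qe\le1/2-\gamma$ for all $Q\in\mathcal Q$. The set $\{e>1/2-\gamma\}$ has $D_1$-mass below $\delta$, since otherwise $D_1$ conditioned on it would belong to $\mathcal Q$.

Draw $Q_1,\dots,Q_m$ independently from the mixture and train $A$ independently on each. Outside that set, the vote errs at each point with probability at most $e^{-2\gamma^2m}\le N^{-4}$. By Markov's inequality its risk is at most $\delta+1/N$ with probability at least $1-N^{-3}$.

Finally, $Q_j\le D_1/\delta$ and $y\circ Q_j\le(B/\delta)(y\circ D_2)$. The training sets can therefore be generated by rejection sampling from streams of inputs and outputs, with acceptance probabilities $\delta$ and $\delta/B$. By a Chernoff bound, with probability $1-O(1/N)$ each stream supplies the required $nm$ points within its first $N$ entries. On that event the vote belongs to $\mathcal G$.
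\end{proof}

\subsection{Generalization bounds}

\begin{lemma}[Selection]\label{lem:sel}
If $\eps_n(1)<1/2$ for some $n$, then $\eps_N(B)=O(1-1/B+\log N/\sqrt N)$ for all $N\ge2$ and $B\ge1$. If $\cH$ also has an anchored scheme, then $\eps_N(B)\le CB^C\log^2N/N$ for a constant $C$.
\end{lemma}

\begin{proof}
We use three independent blocks of size $N$, which affects only the constants. Put $\delta=B\log^2N/N$. We may assume that $N$ is large and $\delta\le1$, and for the first claim that $B\le2$. Use the scheme of Lem.~\ref{lem:disc}(a) for the first claim and the anchored scheme for the second. The events discarded below have total probability $O(1/N)$.

\emph{Candidates.} Build $\mathcal G\ni g^*$ from the first block. Let $V$ be the inputs of the second block. Keep those $g\in\mathcal G$ that agree with some $h_g\in\cH$ on all but $C_1\delta N$ entries of $V$. For large $C_1$, a Chernoff bound shows that $g^*$ is kept.

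For each ordered pair $(g,g')$ that is kept, apply the scheme to $h_g,h_{g'}$ on the entries of $V$ where $g=h_g$ and $g'=h_{g'}$. The resulting $\phi$ is determined by $g,g'$ and by $O(\log N)$ entries of $V$ and bits. Let $Z\subset\X$ be the set where $\phi$ fails to separate $(g,g')$ or, for the second claim, fails to be anchored. It contains at most $2C_1\delta N$ entries of $V$. There are $\exp(O(\log^2N))$ descriptions, and the set defined by each is independent of the entries that it does not name. A Chernoff bound and a union bound give $D_1(Z)=O(\delta)$ for all pairs.

\emph{Tests.} For the first claim, put $\psi=\phi$, $a_\pm(t)=t$, $M=L$ and $e=2L(1-1/B)$. For the second, put $\Lambda=(B+1)^2$, $M=B\Lambda^L$, $e=0$ and
\[
\psi=F\circ\phi,\quad F(t)=\sign(t)(\Lambda^{|t|}-1),\quad
a_-(t)=\min\{t/B,Bt\},\quad a_+(t)=\max\{t/B,Bt\}.
\]
In both cases $\psi$ and $a_\pm(\psi)$ are bounded by $M$ in absolute value, and $D_1\approx_BD_2$ gives
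\begin{equation}\label{eq:sandwich}
\E_{D_1}a_-(\psi\circ y)-e\le\E_{D_2}\,\psi\circ y\le\E_{D_1}a_+(\psi\circ y)+e.
\end{equation}
We claim that outside $Z$,
\begin{equation}\label{eq:gap}
a_-(\psi\circ g)-a_+(\psi\circ g')\ge1[g\neq g'].
\end{equation}
Only the anchored case needs an argument. Where $g=g'$, both sides vanish. Elsewhere we need $a_-(F(s))-a_+(F(t))\ge1$ for $s\ge t+1$. If $t\ge0$, this follows from $F(s)\ge\Lambda F(t)+\Lambda-1$. The case $s\le0$ is symmetric. If $t<0<s$, the difference equals $(F(s)+F(-t))/B\ge F(1/2)/B=1$.

With the inputs $x_i$ and outputs $z_i$ of the third block, define
\[
W_{g,g'}=\frac1N\sum_i\psi(z_i)-\frac1{2N}\sum_i\Big[a_-\big(\psi(g(x_i))\big)+a_+\big(\psi(g'(x_i))\big)\Big].
\]
Let $\Delta_g=R_{D_1}[g,g^*]$. By Eqs.~\ref{eq:sandwich} and~\ref{eq:gap}, conditionally on the first two blocks,
\[
\E W_{g^*,g}\ge\Delta_g/2-e-O(M\delta),\qquad
\E W_{g,g^*}\le-\Delta_g/2+e+O(M\delta).
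\]

\emph{Concentration.} For the first claim, Hoeffding's inequality bounds the deviations of all these statistics by $O(\sqrt\delta)$. For the second, anchoring makes $\psi\circ g$, $\psi\circ g^*$ and $\psi\circ y$ vanish outside $Z\cup\{g\ne g^*\}\cup\{g^*\ne y\}$. Each summand is thus nonzero with probability $O(B(\Delta_g+\delta))$. Bernstein's inequality and a union bound limit the deviations to
\[
O\Big(M\sqrt{B(\Delta_g+\delta)\delta}+M\delta\Big)\le\Delta_g/4+O(BM^2\delta).
\]
Consequently, for every $g$ that is kept,
\[
W_{g^*,g}\ge-\zeta,\qquad W_{g,g^*}\le-\Delta_g/4+\zeta,
\]
where $\zeta=O(e+\sqrt\delta)$ for the first claim and $\zeta=O(BM^2\delta)$ for the second.

Return a candidate $\hat g$ that maximizes $\min_{g'}W_{g,g'}$ over those kept. Then $-\zeta\le W_{\hat g,g^*}\le-\Delta_{\hat g}/4+\zeta$, so $R_{D_1}[\hat g,y]\le8\zeta+O(\delta)$.
\end{proof}

\begin{theorem}[Classification]\label{thm:class}
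Under the 0-1 loss, every class $\cH$ satisfies exactly one of the following for all $n\ge2$ and $B\ge1$, with a constant $C$ that depends only on $\cH$.
\begin{itemize}
\item \emph{Fast:} $\eps_n(B)\le CB^C\log^2n/n$.
\item \emph{Slow:} $\beta_n(B)/12\le\eps_n(B)\le C(1-1/B+\log n/\sqrt n)$.
\item \emph{Unlearnable:} $\eps_n(B)\ge1/2$.
\end{itemize}
For a fast class, $\eps_n(B)\ge1/(6(n+1))$ if two distinct hypotheses agree at some point. Otherwise $\eps_n(B)$ decays at least exponentially in $n$ for each $B$.
\end{theorem}

\begin{proof}
The cases are exclusive, as is seen by taking $B=1$ and $n$ large. If the third fails, then $\eps_n(1)<1/2$ for some $n$, and Lem.~\ref{lem:sel} gives the slow upper bound. If the slow lower bound also fails for some $n$ and $B$, then Lem.~\ref{lem:disc}(b) gives an anchored scheme, and $\cH$ is fast by Lem.~\ref{lem:sel}.

Suppose that $h,h'$ agree at $x_0$ and differ at $x_1$. Let $D_1=D_2$ put mass $1/(n+1)$ on $x_1$ and the rest on $x_0$. With probability at least $1/3$ all outputs come from $x_0$, and then the data are the same under both targets. The two risks therefore sum to at least $1/(3(n+1))$.

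Suppose instead that $\cH$ is fast and that distinct hypotheses never agree. From a block of fixed size, learn $g$ with expected risk at most $1/4$. Take a fresh input $x$ and vote for the unique $h\in\cH$ with $h(x)=g(x)$, if there is one. The vote is for $y$ with probability at least $3/4$. The plurality over independent blocks is wrong with exponentially small probability.
\end{proof}

\begin{corollary}\label{cor:equiv}
Under the 0-1 loss, the following are equivalent:
(i) $\eps_n(1)<1/(36\sqrt n)$ for a single $n$;
(ii) $\eps_n(B)\to0$ for a single $B>1$;
(iii) $\cH$ is shift tolerant;
(iv) $\cH$ is fast;
(v) $\eps_n(1)<1/2$ for some $n$, and $\cH$ has an anchored scheme.
\end{corollary}

\begin{proof}
Clearly (iv) implies (i) and (iii), and (iii) implies (ii). Each of (i) and (ii) implies (v) by Lem.~\ref{lem:disc}(b), and (v) implies (iv) by Lem.~\ref{lem:sel}.
\end{proof}

These results give a converse to the approach behind Thm.~\ref{thm:GW}. Whenever learning is possible at all, the risk is controlled by compressible discriminators through Eq.~\ref{eq:ipm}, and a game between generators and discriminators attains the upper bounds of Thm.~\ref{thm:class}. An error term that persists under shift is unavoidable for slow classes and can be removed for fast ones.

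\section{Finite output spaces and idempotent mappings}

For $h,h'\in\cH$, let $\Gamma_{h,h'}$ be the directed graph on $\Y$ with an arc from $h'(x)$ to $h(x)$ for each $x$ at which they differ. A label $z$ is \emph{shared} if $z=h(x)=h'(x)$ for some $x$.

\begin{theorem}\label{thm:finite}
Let $\Y$ be finite. Then $\cH$ is unlearnable if and only if some $\Gamma_{h,h'}$ has a directed cycle. Otherwise, $\cH$ is slow if some $\Gamma_{h,h'}$ has a directed path between two distinct shared labels, and fast if none does.
\end{theorem}

\begin{proof}
No function separates $(h,h')$ on inputs that witness a cycle. By Lem.~\ref{lem:disc}(a), a cycle therefore makes $\cH$ unlearnable.

Suppose that all the graphs are acyclic, and let $k=|\Y|$. Using a topological numbering as $\phi$ in Eq.~\ref{eq:ipm} gives
\[
R_D[h,h']\le k\,\TV(h\circ D,h'\circ D).
\]
In particular, the restriction of $h$ to a finite set $S$ is determined by its histogram. There are at most $(|S|+1)^k$ restrictions, so the sets $h^{-1}(z)$ form a VC class. By uniform convergence, minimizing $\TV(h\circ\hat\nu,\hat\mu)$ over $\cH$ gives $\eps_n(1)\to0$.

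A path between shared labels rules out an anchored function on the finitely many inputs that witness the path and its shared endpoints. If there is no such path, merging the shared labels into one vertex leaves the graph acyclic. A topological numbering, translated so that this vertex (if present) receives $0$, is anchored everywhere and is described by a bounded number of bits. Cor.~\ref{cor:equiv} completes the proof.
\end{proof}

\begin{corollary}\label{cor:idem}
Let $\Y\subset\X$ be finite and let every $h\in\cH$ be idempotent. Then $\cH$ is shift tolerant if and only if, for all $h,h'\in\cH$, we have $h(x)=h'(x)$ whenever both values lie in $h(\X)\cap h'(\X)$.
\end{corollary}

\begin{proof}
By idempotence, the shared labels are exactly $h(\X)\cap h'(\X)$. A vertex with both an incoming and an outgoing arc belongs to this set. Hence there is a cycle or a path between shared labels exactly when there is an arc between shared labels.
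\end{proof}

This separates the roles of two ingredients of Thm.~\ref{thm:GW}. Idempotence does not give tolerance, since two distinct idempotent maps with the same image violate the condition. Exact $f$-constancy does give it. Suppose that every hypothesis factors through $f$ and satisfies $f\circ h=f$. If $t=h(x)$ lies in the image of $h'$, then $f(t)=f(x)$, and so $h'(x)=h'(t)=t$.

\paragraph{Infinite output spaces} For infinite $\Y$, it is not enough to examine hypotheses in pairs. The following example uses a birthday argument in the spirit of~\cite{BU}. Let $\X=\mathbb N^2$, $g_0(i,j)=i$ and $g_1(i,j)=j$. For finite $G\subset\mathbb N$, let
\[
\X_G=\{(i,i):i\in G\}\cup\{(i,j):i\text{ even},\ j\text{ odd},\ i,j\notin G\}.
\]
Let $h_{G,b}$ equal $g_b$ on $\X_G$, and a private label $(G,b)$ elsewhere.

Every pair of distinct hypotheses $(h_{G,b},h_{G',b'})$ has an anchored function with values in $[-2,2]$. Give their private labels the values $2$ and $-2$. If $b\ne b'$, give the integers outside $G\cup G'$ the value $1$ when their parity is $b$, and $-1$ otherwise. Give all remaining labels the value $0$.

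The class is learnable without shift. A private label reveals the target. Otherwise, return the $g_b$ that better predicts the frequency of even outputs. On $\X_G$ we have $1[g_0\text{ even}]-1[g_1\text{ even}]=1[g_0\neq g_1]$. If $q$ is the mass outside $\X_G$, the risk is therefore $O(q(1-q)^n+n^{-1/2})=O(n^{-1/2})$.

Nevertheless, the class is slow. Choose $G$ uniformly among the sets of $m$ even and $m$ odd numbers in $\{1,\dots,4m\}$. Split $\X_G\cap\{1,\dots,4m\}^2$ into its off-diagonal, even diagonal and odd diagonal parts. Let $D_1$ spread the masses $(\frac12,\frac14,\frac14)$ uniformly over these parts. Let $D_2$ use $(\frac14,\frac14,\frac12)$ if $b=0$ and $(\frac14,\frac12,\frac14)$ if $b=1$. In both cases $D_1\approx_2D_2$, and half of the output mass is even. As $m\to\infty$, with probability tending to one, no integer occurs in two different draws, including the test point. By symmetry under permutations that preserve parity, the laws of the observations for $b=0$ and $b=1$ then approach each other in total variation. The targets differ on half of $D_1$, so $\eps_n(2)\ge1/4$ for every $n$.

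\section{Conclusion}

In learning from unpaired data, tolerance of one bounded shift implies tolerance of all of them, and so does any rate faster than $n^{-1/2}$. Under the 0-1 loss these properties are equivalent, and there are only three types of classes.

The results are distribution free, assume that the target belongs to the class, and make no claim of computational efficiency. We do not know whether the logarithmic factors in Thm.~\ref{thm:class} can be removed, or whether a single combinatorial dimension describes the fast classes when $\Y$ is infinite.

\end{document}
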